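# Quantile Granger Causality when All Coefficients Are Unstable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much parameter instability a test for Granger causality in quantiles can withstand. All coefficients of a linear quantile regression, including those of the controls, may drift or break at unknown dates, subject to a bound $V$ on their total variation. Up to logarithmic factors, the smallest detectable effect is $n^{-1/2}+V/n$ over an interval of quantile levels and $n^{-1/2}+(V/n)^{1/3}$ at a given level. Root-$n$ testing thus tolerates $V$ almost as large as $n^{1/2}$ in the first case, but hardly larger than $n^{-1/2}$ in the second. For an interval, we construct tests that have pivotal limits in this range and do not require knowledge of $V$. They need neither stationarity, homoskedasticity, continuous densities nor a bootstrap. They also locate regimes of Granger causality with simultaneous error control.

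## 1 Introduction

A series $z_i$ causes $y_i$ in the sense of Granger (1969) if it improves the prediction of $y_i$ given controls $w_i$. In quantile regression, this is assessed either at one quantile level or over an interval of levels (Koenker and Machado, 1999). Since economic relationships are often unstable (Stock and Watson, 1996), Rossi (2005) proposed to test jointly that a coefficient is constant and that it is zero. Building on Qu (2008) and Oka and Qu (2011), Mayer, Wied and Troster (2024) developed such tests for quantile regression. They obtain root-$n$ power both at a given quantile and over an interval. Their limits are pivotal under an orthogonality condition, and they use a bootstrap otherwise.

In that framework only the coefficient under test may move. The coefficients of the controls and the second moments of the regressors are stable, so the null hypothesis describes a stable environment. If the intercept and the mean of $z_i$ shift on the same date, the statistics diverge although $z_i$ has no effect. This raises the question of whether Granger causality in quantiles can be tested when the environment is unstable under the null as well.

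Existing answers restrict the instability considerably. Li and Müller (2009) show, for the generalized method of moments, that instabilities of order $n^{-1/2}$ in other parameters can be ignored. Oka and Qu (2011) allow a fixed number of breaks. Varying-coefficient quantile regression (Wang, Zhu and Zhou, 2009; Cai and Xiao, 2012; Wu and Zhou, 2017) assumes smooth coefficient paths and smooth densities. Recent conditional independence tests for time series (Wieck-Sosa, Haddad and Ramdas, 2025; Shi and Shah, 2026) rely on sufficiently accurate regressions on the controls. In the related problem of many fixed effects, the number of nuisance parameters that current theory admits depends on the smoothness of the densities (Chiang and Wu, 2026).

We restrict the time path of the coefficients only through its total variation $V$. The two testing problems then turn out to be very different. Up to logarithmic factors, we prove the following upper and lower bounds.

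| Null hypothesis | Smallest detectable effect | Largest $V$ for root-$n$ testing |
|---|---|---|
| at a given quantile | $n^{-1/2}+(V/n)^{1/3}$ | $n^{-1/2}$ |
| over an interval of quantiles | $n^{-1/2}+V/n$ | $n^{1/2}$ |

The main result is the second row. Over any fixed interval, however short, we recover the pivotal limits of Mayer et al. (2024) without their orthogonality condition, and with almost $\sqrt n$ breaks of fixed size in every coefficient. With that much variation the usual rate for estimating the coefficient path is about $n^{-1/6}$ (cf. Mammen and van de Geer, 1997). Arguments that require a nuisance estimator converging faster than $n^{-1/4}$ are therefore unavailable.

The construction rests on a regularity property of the linear model. If quantiles are linear over an interval of levels, the null mean of a smoothed score is within $O(1/n)$ of a polynomial in $w_i$ of degree about $\log^2 n$. This holds even for discontinuous densities and a crude pilot estimator. We never estimate the polynomial. Instead, we discard observations sequentially so that the retained values of $z_i$ stay balanced against all such polynomials. Summation by parts then bounds the bias by the variation of the coefficients.

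Several ingredients are borrowed. Smoothed scores go back to Horowitz (1998), and we use the random coefficient representation of Koenker and Xiao (2006). The selection rule is a variant of covariate-adaptive allocation (Pocock and Simon, 1975) and online thinning (Dwivedi et al., 2019), analysed by the drift method of Hajek (1982). Deshpande et al. (2018) use predictable weights to remove bias in adaptive linear models, and variation budgets appear in Besbes, Gur and Zeevi (2015). One lower bound uses priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999). Another is a dynamic version of the fact that a distribution is a mixture of distributions with displaced quantiles (Yang and Zentefis, 2024).

Section 2 states the testing problem, Section 3 presents the tests and their properties, and Section 4 concludes. All proofs are in the Appendix.

We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\rho_\tau(u):=u(\tau-1\{u\le0\})$. Weak convergence in the supremum norm is denoted by $\Rightarrow$. The Kiefer process $\mathcal K$ is the centred Gaussian process with covariance $(\lambda_1\wedge\lambda_2)(\tau_1\wedge\tau_2-\tau_1\tau_2)$.

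## 2 Granger Causality

We observe $y_i$ and $x_i:=(z_i,w_i')'$ for $i=1,\dots,n$, where $z_i\in[-1,1]$ and $w_i\in\mathcal W:=\{1\}\times[-1,1]^{k-1}$. Section 3.3 treats unbounded regressors and a vector $z_i$. Let $(\mathcal F_i)$ be a filtration such that $y_i$ is $\mathcal F_i$-measurable and $x_i$ is $\mathcal F_{i-1}$-measurable. It may contain latent regimes. For $\tau$ in a closed interval $\mathcal T\subset(0,1)$ of positive length, the model is
$$
Q_{y_i}(\tau\mid\mathcal F_{i-1})=x_i'\beta_i(\tau)=z_i\gamma_i(\tau)+w_i'\alpha_i(\tau).
$$
Nothing is assumed at levels outside $\mathcal T$. Let $\nu$ be the uniform distribution on $\mathcal W$.

**Assumption A.** The function $\beta_i(\cdot)$ is $\mathcal F_{i-1}$-measurable, and $\mathsf P(y_i\le x_i'\beta_i(\tau)\mid\mathcal F_{i-1})=\tau$ for $\tau\in\mathcal T$.

**Assumption B.** We have $\sup_{\mathcal T}|\beta_i|\le M$ and, for all $x\in[-1,1]\times\mathcal W$ and $\tau<\tau'$ in $\mathcal T$,
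$$
(\tau'-\tau)/M\le x'\{\beta_i(\tau')-\beta_i(\tau)\}\le M(\tau'-\tau).
$$

**Assumption C.** For $i>q$, $s=\pm1$ and all Borel sets $A\subset\mathcal W$,
$$
\mathsf P(sz_i\ge\kappa,\ w_i\in A\mid\mathcal F_{i-1-q})\ge\kappa\,\nu(A).
$$

**Assumption V.** With $v_i:=\sup_{\mathcal T}|\beta_i-\beta_{i-1}|$ and $\mathcal V:=\sum_{i=2}^nv_i$, we have $\mathsf E\mathcal V\le V$.

We fix an integer $q\ge1$, a constant $\kappa\in(0,1/4]$, and a constant $M$ that is sufficiently large given $\mathcal T$. The class of processes satisfying the four assumptions is $\mathcal P_n(V)$.

Assumption A is the usual martingale difference condition. Assumption B bounds the conditional density above and below on the relevant range. Assumption C is an overlap condition, which holds if the conditional density of the regressors $q$ periods ahead is bounded below. It permits lagged dependent variables, feedback from $y$ to $z$, and a law of $z_i$ given $w_i$ that changes at every date.

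Assumption V covers $J$ bounded breaks, with $V=O(J)$ and no restriction on their spacing. It also covers paths that are Hölder continuous in $i/n$ with exponent $a\le1$, with $V=O(n^{1-a})$. The coefficients may react to past data.

Let $\mathcal J$ be either $\mathcal T$ or $\{\tau_0\}$, where $\tau_0$ is an interior point of $\mathcal T$. Fix $\varepsilon>0$ smaller than the length of $\mathcal T$. The hypotheses are
$$
\begin{aligned}
H_0(\mathcal J)&:\ \gamma_i(\tau)=0\ \text{ for all } i \text{ and all }\tau\in\mathcal J,\\
H_1(\mathcal J,r)&:\ s\gamma_i(\tau)\ge r\ \text{ for all } i\in I\text{ and all }\tau\in\mathcal J'.
\end{aligned}
$$
Here $s=\pm1$, the set $I$ consists of at least $\varepsilon n$ consecutive dates, and $\mathcal J'$ is a subinterval of $\mathcal T$ of length $\varepsilon$. All three are non-random and unknown. If $\mathcal J=\{\tau_0\}$, then $\mathcal J':=\{\tau_0\}$. Outside $I\times\mathcal J'$ the effect may have either sign.

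The *separation rate* $r_n(\mathcal J,V)$ is the infimum of those $r$ for which some test has maximal type I error plus maximal type II error at most $1/2$ over $\mathcal P_n(V)$. Constants $c,C>0$ depend only on $(k,\mathcal T,M,\kappa,q,\varepsilon,\tau_0)$ and may change from line to line.

## 3 Test Statistics

Put
$$
\ell:=\lceil\log n\rceil,\qquad h:=1/\ell,\qquad \eta:=\ell^{-1/3},\qquad \Lambda_n:=\ell^{6k+7}.
$$
Let $\mathcal T_n$ be the set of multiples $\tau$ of $1/\ell$ with $[\tau-\eta,\tau+\eta]\subset\mathcal T$. Let $b(w)$ be the vector of products of Legendre polynomials of degree at most $\ell^2$ in each non-constant coordinate of $w$, normalized to be orthonormal in $L^2(\nu)$. Then $\|b(w)\|^2\le B:=(\ell^2+1)^{2(k-1)}$.

**Algorithm 1.**

*Step 1 (pilot).* For $\tau\in\mathcal T_n$ and $i>\ell^8$, let $\tilde\alpha_i(\tau)$ be the $w$-part of a minimizer of $t\mapsto\sum_{j=i-\ell^8}^{i-1}\rho_\tau(y_j-x_j't)$. Set $\hat\alpha_i(\tau):=0$ for $i\le\ell^8$, and afterwards
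$$
\hat\alpha_i(\tau):=\begin{cases}\tilde\alpha_i(\tau)&\text{if }|\tilde\alpha_i(\tau)-\hat\alpha_{i-1}(\tau)|>4h,\\ \hat\alpha_{i-1}(\tau)&\text{otherwise.}\end{cases}
$$

*Step 2 (thinning).* Starting from $S_0:=0$, set
$$
a_i:=z_i\,1\{z_iS_{i-1}'b(w_i)\le B\ell^2\},\qquad S_i:=S_{i-1}+a_ib(w_i).
$$

*Step 3 (scaling).* Starting from $\sigma_1:=1$, and taking positive roots, set
$$
\pi_i:=\sigma_ia_i,\qquad \sigma_{i+1}^2:=\sigma_i^2+(\ell/n)(1-\pi_i^2).
$$

*Step 4.* For $\lambda\in[0,1]$ and $\tau\in\mathcal T_n$, compute
$$
G_n(\lambda,\tau):=\frac1{\sqrt n}\sum_{i=1}^{\lfloor\lambda n\rfloor}\pi_i\psi_i(\tau),\qquad \psi_i(\tau):=\tau-\Phi\!\left(\frac{w_i'\hat\alpha_i(\tau)-y_i}{h}\right).
$$
For other $\tau\in\mathcal T$, use the nearest point of $\mathcal T_n$.

Step 1 produces a pilot that rarely changes. Step 2 keeps the imbalance $S_i$ small and never reverses the sign of $z_i$. Step 3 makes the variance accumulate linearly in time. Following Mayer et al. (2024), we combine a CUSUM detector and a full-sample detector:
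$$
\mathsf{LM}(\tau):=\sup_{\lambda\in[0,1]}|G_n(\lambda,\tau)-\lambda G_n(1,\tau)|+|G_n(1,\tau)|,
$$
$$
sup\mathsf{LM}:=\sup_{\tau\in\mathcal T}\mathsf{LM}(\tau),\qquad exp\mathsf{LM}:=\int_{\mathcal T}\exp\{\mathsf{LM}(\tau)/2\}\,d\tau .
$$

For the lower bounds, let $\mathsf P_r$ denote the law of independent observations from
$$
y_i=rz_i+\epsilon_i,
$$
where $z_i$ is uniform on $\{-1,1\}$, $w_i\sim\nu$, $\epsilon_i$ is standard logistic, and the three are independent. This alternative has no instability, and its effect is $r$ at every date and level.

### 3.1 Granger Causality at a Given Quantile

We first show that no test at a single level can withstand much instability.

**Proposition 1.** *Let $0\le V\le n/(\ell\Lambda_n)$ and let $n$ be sufficiently large.*

*(i) The separation rate satisfies*
$$
c\left\{\frac1{\sqrt n}+\Big(\frac{V}{n\ell^2}\Big)^{1/3}\right\}\le r_n(\{\tau_0\},V)\le C\left\{\sqrt{\frac\ell n}+\Big(\frac{\ell V}{n}\Big)^{1/3}\right\}.
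$$

*(ii) If $0<r\le c\sqrt{V/n}$, some process in $\mathcal P_n(V)$ satisfies $H_0(\{\tau_0\})$ and generates observations whose law is exactly $\mathsf P_r$.*

By part (i), root-$n$ testing is impossible once $V\sqrt n/\ell^2\to\infty$. For $V=1$ the rate is already about $n^{-1/3}$. The least favourable processes have independent observations and many small non-random breaks.

Part (ii) shows that the difficulty is not confined to irregular alternatives. Against a plain location shift of size $c\sqrt{V/n}$, the power of any test is at most its size.

### 3.2 Granger Causality over an Interval of Quantiles

The model is now unchanged, and only the hypotheses differ.

**Proposition 2.** *Let $V_n\Lambda_n/\sqrt n\to0$, and consider any sequence of processes from $\mathcal P_n(V_n)$.*

*(i) Under $H_0(\mathcal T)$, $G_n\Rightarrow\mathcal K$ on $[0,1]\times\mathcal T$.*

*(ii) Under $H_1(\mathcal T,r)$ with $\sqrt n\,r\to\infty$, both $sup\mathsf{LM}$ and $exp\mathsf{LM}$ diverge in probability.*

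**Corollary 1.** *Let $V_n\Lambda_n/\sqrt n\to0$ and $p\in(0,1)$. Reject when $sup\mathsf{LM}$ or, respectively, $exp\mathsf{LM}$ exceeds the $(1-p)$-quantile of the same functional of $\mathcal K$. Then the rejection probability tends to $p$, uniformly over the processes in $\mathcal P_n(V_n)$ that satisfy $H_0(\mathcal T)$.*

Only the logarithmic factor in the condition on $V_n$ can be improved.

**Proposition 3.** *Let $0\le V\le n/(\ell\Lambda_n)$ and let $n$ be sufficiently large. Then*
$$
c\left\{\frac1{\sqrt n}+\frac Vn\right\}\le r_n(\mathcal T,V)\le C\left\{\frac1{\sqrt n}+\frac{\Lambda_nV}{n}\right\}.
$$
*Moreover, if $0<r\le cV/n$, then $\mathsf P_r$ is a mixture of laws from $\mathcal P_n(V)$ that satisfy $H_0(\mathcal T)$ and have non-random coefficients.*

As an example, take $V=n^{2/5}$. The tests of Corollary 1 detect $\mathsf P_r$ as soon as $\sqrt n\,r\to\infty$. Every valid test at a given quantile is powerless against $\mathsf P_r$ up to $r=cn^{-3/10}$.

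Under a continuity condition, the local power can be described exactly.

**Proposition 4.** *In the setting of Proposition 2, suppose that the functions $\sqrt n\gamma_i(\cdot)$ and $\dot\alpha_i(\cdot):=\partial\alpha_i/\partial\tau$ have a non-random bound and modulus of continuity common to all $i$ and $n$. Put $f_i(\tau):=1/\{w_i'\dot\alpha_i(\tau)\}$. Then*
$$
G_n(\lambda,\tau)-\frac1{\sqrt n}\sum_{i=1}^{\lfloor\lambda n\rfloor}\pi_iz_if_i(\tau)\gamma_i(\tau)\Rightarrow\mathcal K(\lambda,\tau).
$$
*If also $\mathsf E[z_i\mid\mathcal F_{i-2},w_i]=0$ and $\mathsf E[z_i^2\mid\mathcal F_{i-2},w_i]=\varsigma^2$ for a constant $\varsigma>0$, then $\pi_iz_i$ may be replaced by $z_i^2/\varsigma$.*

In the last case, suppose that the stability conditions and local alternatives of Mayer et al. (2024) apply as well. The drift is then the one in their Proposition 2, and the new tests have the same asymptotic local power as theirs. Robustness to unstable controls costs nothing to first order in this case.

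### 3.3 Practical Implementation

Algorithm 1 does not use $V$, $M$, $\kappa$ or $q$, and the critical values depend only on $\mathcal T$.

Unbounded regressors are handled by choosing a box in advance, rescaling it to $[-1,1]\times\mathcal W$, and setting $x_i:=0$ on dates when the regressors fall outside it. Such dates receive $\pi_i=0$ and do not affect the pilot. The proofs of Propositions 2 and 3 are unchanged, and Assumption A is needed only on the remaining dates.

If $z_i$ is a vector, each coordinate can be tested with the others placed among the controls, using a Bonferroni correction. Assumption C is then required for each arrangement.

The powers of $\ell$ were chosen to keep the proofs short and are too large for usual sample sizes. Our results are asymptotic, and we make no claim about finite-sample performance.

### 3.4 Identifying Regimes of Granger Causality

After a rejection one wants to know when, at which levels and in which direction $z_i$ matters. Let $\mathsf c_p$ be the $(1-p)$-quantile of $\sup|\mathcal K(\lambda_2,\tau)-\mathcal K(\lambda_1,\tau)|$, where the supremum is over $\lambda_1<\lambda_2$ and $\tau\in\mathcal T$.

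**Corollary 2.** *Consider any sequence of processes as in Proposition 2, whether or not $H_0(\mathcal T)$ holds. With probability at least $1-p-o(1)$, the following is true simultaneously for all $\lambda_1<\lambda_2$, $\tau\in\mathcal T_n$ and $s=\pm1$. If*
$$
s\{G_n(\lambda_2,\tau)-G_n(\lambda_1,\tau)\}>\mathsf c_p,
$$
*then $s\gamma_i(u)>0$ for some $i\in(\lambda_1n,\lambda_2n]$ and some $u\in[\tau-\eta,\tau+\eta]$.*

The windows may therefore be chosen after inspecting the data. The dating procedure of Mayer et al. (2024) relies on a conjecture that estimated break dates have a negligible effect. Corollary 2 needs no such property.

## 4 Conclusion

When all coefficients may be unstable, Granger non-causality over an interval of quantiles remains testable at the parametric rate, with pivotal limits, up to a total variation of almost $\sqrt n$. At a given quantile, the parametric rate is lost once the variation exceeds $n^{-1/2}$ by more than a logarithmic factor. The exponents in both statements are optimal. The exact logarithmic factors and a choice of tuning constants for moderate samples remain open.

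## References

Besbes, O., Gur, Y. and Zeevi, A. (2015). Non-stationary stochastic optimization. *Operations Research* 63, 1227–1244.

Cai, Z. and Xiao, Z. (2012). Semiparametric quantile regression estimation in dynamic models with partially varying coefficients. *Journal of Econometrics* 167, 413–425.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Davydov, Y., Lifshits, M. and Smorodina, N. (1998). *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174, 103–131.

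Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3, 100–118.

Granger, C. W. J. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37, 424–438.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 502–525.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Horowitz, J. L. (1998). Bootstrap methods for median regression models. *Econometrica* 66, 1327–1351.

Koenker, R. and Machado, J. A. F. (1999). Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association* 94, 1296–1310.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. *Journal of the American Statistical Association* 101, 980–990.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

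Li, H. and Müller, U. K. (2009). Valid inference in partially unstable generalized method of moments models. *Review of Economic Studies* 76, 343–365.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Annals of Statistics* 25, 387–413.

Mayer, A., Wied, D. and Troster, V. (2024). Quantile Granger causality in the presence of instability. arXiv preprint.

Oka, T. and Qu, Z. (2011). Estimating structural changes in regression quantiles. *Journal of Econometrics* 162, 248–267.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* 31, 103–115.

Qu, Z. (2008). Testing for structural change in regression quantiles. *Journal of Econometrics* 146, 170–184.

Rossi, B. (2005). Optimal tests for nested model selection with underlying parameter instability. *Econometric Theory* 21, 962–990.

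Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Stock, J. H. and Watson, M. W. (1996). Evidence on structural instability in macroeconomic time series relations. *Journal of Business & Economic Statistics* 14, 11–30.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Wang, H. J., Zhu, Z. and Zhou, J. (2009). Quantile regression in partially linear varying coefficient models. *Annals of Statistics* 37, 3841–3866.

Wieck-Sosa, M., Haddad, M. F. C. and Ramdas, A. (2025). Conditional independence testing with a single realization of a multivariate nonstationary nonlinear time series. arXiv preprint.

Wu, W. and Zhou, Z. (2017). Nonparametric inference for time-varying coefficient quantile regression. *Journal of Business & Economic Statistics* 35, 98–109.

Yang, K. H. and Zentefis, A. K. (2024). Monotone function intervals: theory and applications. *American Economic Review* 114, 2239–2270.

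## A Proofs

Throughout, $n$ is sufficiently large. "With high probability" means with probability tending to one uniformly over the processes satisfying Assumptions A–C. Write $\mathsf E_i:=\mathsf E[\,\cdot\mid\mathcal F_{i-1}]$, and let $F_i$ be the conditional distribution function of $y_i$. We use the identity
$$
\mathsf E_i[\rho_\tau(y_i-x_i'\beta_i(\tau)-\delta)-\rho_\tau(y_i-x_i'\beta_i(\tau))]=\int_0^\delta\{F_i(x_i'\beta_i(\tau)+t)-\tau\}\,dt.\tag{A.1}
$$

Let $U_i$ be the randomized conditional probability integral transform of $y_i$, with the independent randomizer added to $\mathcal F_i$. Then $U_i$ is uniform and independent of $\mathcal F_{i-1}$, and $y_i=F_i^{-1}(U_i)$. In particular, $y_i=x_i'\beta_i(U_i)$ almost surely on $\{U_i\in\mathcal T\}$.

Extend $\alpha_i$ continuously to $[0,1]$ by making it constant on each side of $\mathcal T$, and put $y_i^\circ:=w_i'\alpha_i(U_i)$. Define $\psi_i^\circ$ and $G_n^\circ$ by replacing $y_i$ with $y_i^\circ$ in Step 4 only. Finally, let
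$$
K_n(\lambda,\tau):=n^{-1/2}\sum_{i\le\lambda n}\pi_i(\tau-1\{U_i\le\tau\}).
$$

**Lemma A.1.** *With high probability:*

*(i) $\max_i\|S_i\|\le C\ell^{6k-4}$;*

*(ii) every set $I$ of at least $C\ell$ consecutive dates satisfies $\sum_Ia_i^2\ge c|I|$ and $\sum_I(x_i'e)^2\ge c|I||e|^2$ for all $e\in\mathbb R^{k+1}$;*

*(iii) $1\le\sigma_i\le C$ for all $i$, $\sum_i|\sigma_{i+1}-\sigma_i|\le C\ell$, and $\max_j|\sum_{i\le j}\pi_i^2-j|\le Cn/\ell$.*

**Proof.** (i) Put $R:=B\ell^2$, $\xi_i:=z_iS_{i-1}'b(w_i)$ and $\xi^-:=\max(-\xi,0)$. Then
$$
\|S_i\|^2-\|S_{i-1}\|^2\le2\xi_i1\{\xi_i\le R\}+B\le3R-2\xi_i^-.\tag{A.2}
$$
Let $j$ be a positive multiple of $q$. The function $g:=S_j'b$ is $\mathcal F_{j-1}$-measurable, and $|\xi_{j+q}-z_{j+q}g(w_{j+q})|\le qB$. Apply Assumption C on $\{g>0\}$ with $s=-1$ and on $\{g\le0\}$ with $s=1$. This gives
$$
\mathsf E_j[\{z_{j+q}g(w_{j+q})\}^-]\ge\kappa^2\int|g|\,d\nu\ge\kappa^2\|S_j\|/\sqrt B,
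$$
because $\int g^2d\nu=\|S_j\|^2$ and $\sup|g|\le\sqrt B\|S_j\|$. Hence
$$
\mathsf E_j\|S_{j+q}\|^2-\|S_j\|^2\le5qR-2\kappa^2\|S_j\|/\sqrt B .
$$
Let $s_*:=5qR\sqrt B/\kappa^2$ and $\Delta:=\|S_{j+q}\|-\|S_j\|$, so that $|\Delta|\le q\sqrt B$. On $\{\|S_j\|\ge s_*\}$, concavity of the square root gives $\mathsf E_j\Delta\le-\kappa^2/(2\sqrt B)$. With $\vartheta:=\kappa^2/(2q^2B^{3/2})$, it follows on this event that
$$
\mathsf E_je^{\vartheta\Delta}\le1+\vartheta\mathsf E_j\Delta+\vartheta^2q^2B\le1 .
$$
Thus $\mathsf Ee^{\vartheta\|S_{j+q}\|}\le\mathsf Ee^{\vartheta\|S_j\|}+e^{\vartheta(s_*+q\sqrt B)}$, and so $\mathsf Ee^{\vartheta\|S_j\|}\le ne^{\vartheta(s_*+q\sqrt B)}$. By Markov's inequality and a union bound, with probability at least $1-1/n$,
$$
\max_i\|S_i\|\le s_*+2q\sqrt B+3\ell/\vartheta\le CB^{3/2}\ell^2\le C\ell^{6k-4}.
$$

(ii) If $z_{j+q}g(w_{j+q})\le0$, then $\xi_{j+q}\le qB\le R$ and date $j+q$ is retained. Assumption C therefore gives $\mathsf E_ja_{j+q}^2\ge\kappa^3$. For $e=(e_z,e_w')'$, choose $s$ as a function of $w$ so that $se_z$ and $w'e_w$ do not have opposite signs. This gives
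$$
\mathsf E_j(x_{j+q}'e)^2\ge\kappa\int(\kappa|e_z|+|w'e_w|)^2d\nu\ge c|e|^2 .
$$
Now apply Azuma's inequality, along the multiples of $q$ in $I$, to $a_i^2$ and to the entries of $x_ix_i'$. A union bound over at most $n^2$ sets $I$ proves the claim.

(iii) Since $\sigma_{i+1}^2=(1-\ell a_i^2/n)\sigma_i^2+\ell/n$, we always have $1\le\sigma_i^2\le1+\ell$. Iterating and using (ii),
$$
\sigma_{i+1}^2\le1+\frac\ell n\sum_{j\le i}\exp\Big(-\frac\ell n\sum_{j<t\le i}a_t^2\Big)\le C .
$$
Hence $|\sigma_{i+1}-\sigma_i|\le C\ell/n$. The last claim follows from $\sum_{i\le j}\pi_i^2=j-(n/\ell)(\sigma_{j+1}^2-1)$. ∎

In martingale bounds we may assume $|\pi_i|\le C$. Indeed, $\pi_i1\{\sigma_i\le C\}$ is predictable and equals $\pi_i$ for all $i$ with high probability.

Given $\tau\in\mathcal T_n$, call date $i$ *accurate* if $|\hat\alpha_i(\tau)-\alpha_i(\tau)|\le5h$. This event belongs to $\mathcal F_{i-1}$. Call $i$ a *switch* if $\hat\alpha_i(\tau)\ne\hat\alpha_{i-1}(\tau)$.

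**Lemma A.2.** *With high probability, for every $\tau\in\mathcal T_n$, at most $C\ell^{11}(1+\mathcal V)$ dates are inaccurate or are switches.*

**Proof.** Let $L:=\ell^8$. Call $i$ *calm* if $i>L$ and $\sum_{j=i-L+1}^iv_j\le\ell^{-3}$. At most $L+\ell^3L\mathcal V$ dates are not calm.

The function $D_j(t):=\rho_\tau(y_j-x_j't)-\rho_\tau(y_j)$ is 1-Lipschitz and vanishes at zero. Apply Azuma's inequality on a $1/L$-net of $\{|t|\le M+1\}$. Each exceptional probability is at most $2e^{-c\ell^2}$. Hence, with high probability, for all $i>L$, $\tau\in\mathcal T_n$ and $|t|\le M+1$,
$$
\Big|\frac1L\sum_{j=i-L}^{i-1}\{D_j(t)-\bar D_j(t)\}\Big|\le\ell^{-3},\qquad \bar D_j(t):=\mathsf E_jD_j(t).
$$
Let $i$ be calm and $|e|=1$, and suppress $\tau$. For $j$ in the window we have $|\beta_j-\beta_i|\le\ell^{-3}$. By the Lipschitz property, (A.1) and Assumption B,
$$
\bar D_j(\beta_i+he)-\bar D_j(\beta_i)\ge\bar D_j(\beta_j+he)-\bar D_j(\beta_j)-2\ell^{-3}\ge\frac{h^2(x_j'e)^2}{2M}-2\ell^{-3}.
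$$
By Lemma A.1(ii), the average check loss at $\beta_i+he$ exceeds that at $\beta_i$ by at least $c\ell^{-2}-4\ell^{-3}>0$. Convexity gives $|\tilde\alpha_i-\alpha_i|\le h$. Since $|\hat\alpha_i-\tilde\alpha_i|\le4h$, calm dates are accurate.

If two successive switches $i<i'$ are both calm, then $|\tilde\alpha_{i'}-\tilde\alpha_i|>4h$, and so $|\alpha_{i'}-\alpha_i|>2h$. There are at most $\mathcal V/(2h)$ such pairs. Every other pair contains a date that is not calm. ∎

At an accurate date, with $\zeta:=\eta/(2M)$, Assumption B at $z=0$ gives
$$
w_i'\alpha_i(\tau-\eta)+\zeta\le w_i'\hat\alpha_i(\tau)\le w_i'\alpha_i(\tau+\eta)-\zeta,\qquad\Phi(-\zeta/(2h))\le1/n.\tag{A.3}
$$
The last inequality holds because $(\zeta/h)^2$ is of order $\ell^{4/3}$.

**Lemma A.3.** *Along any sequence of processes satisfying Assumptions A–C, $K_n\Rightarrow\mathcal K$ on $[0,1]^2$.*

**Proof.** The finite-dimensional distributions converge by Lemma A.1(iii) and the martingale central limit theorem.

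Take two points of the lattice $(\mathbb Z/n)^2$ at distance $d\ge1/n$. The increment of $K_n$ between them is a martingale sum with predictable variation at most $Cd$ and jumps at most $C/\sqrt n$. By Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11), its sixth moment is at most $C(d^3+n^{-3})\le Cd^3$. The Kolmogorov–Chentsov criterion shows that the bilinear interpolations of $K_n$ are tight.

The interpolation error is at most $Cn^{-1/2}(1+\max_j\#\{i:j<nU_i\le j+1\})$. This is $O_p(\ell/\sqrt n)$, because the $U_i$ are independent and uniform. ∎

The next lemma is the main step. It does not assume the null hypothesis.

**Lemma A.4.** *With high probability,*
$$
\max_{\tau\in\mathcal T_n}\sup_\lambda|G_n^\circ(\lambda,\tau)-K_n(\lambda,\tau)|\le\eta^{1/3}+C\Lambda_n(1+\mathcal V)/\sqrt n .
$$

**Proof.** Fix $\tau\in\mathcal T_n$, let $\chi_i$ indicate that $i$ is accurate, and put $e_i:=\psi_i^\circ-(\tau-1\{U_i\le\tau\})$. Then $\mathsf E_ie_i=m_i(w_i)$, where
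$$
m_i(w):=\tau-\int_0^1\Phi\big(w'\{\hat\alpha_i(\tau)-\alpha_i(u)\}/h\big)\,du .
$$
Decompose
$$
\sum_{i\le j}\pi_ie_i=\sum_{i\le j}\pi_i(1-\chi_i)e_i+\sum_{i\le j}\pi_i\chi_i(e_i-\mathsf E_ie_i)+\sum_{i\le j}\pi_i\chi_im_i(w_i)=:\mathrm I+\mathrm{II}+\mathrm{III}.
$$
Lemma A.2 gives $|\mathrm I|\le C\ell^{11}(1+\mathcal V)$.

*The term* II. By (A.3), $\chi_i|e_i|\le1/n$ unless $|U_i-\tau|\le\eta$. The martingale II thus has bounded jumps and predictable variation at most $Cn\eta$. Freedman's (1975) inequality gives
$$
\mathsf P(\max_j|\mathrm{II}|>t)\le2\exp\{-t^2/(Cn\eta+Ct)\}.
$$
At $t=\eta^{1/3}\sqrt n$ this is at most $2\exp(-c\ell^{1/9})$, which permits a union bound over $\mathcal T_n$.

*The term* III. A function that is analytic and bounded by $A$ in the Bernstein ellipse with parameter $\varrho>1$ around an interval is, on that interval, within $2A\varrho^{-d}/(\varrho-1)$ of a polynomial of degree $d$ (Trefethen, 2013, Theorem 8.2). The function $\Phi$ is entire, and $|\Phi(t+\mathrm iy)|\le1+|y|e^{y^2/2}$ for real $t$ and $y$.

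Take the interval $|t|\le2M+1$ and $\varrho:=1+\ell^{-1/2}$. On the ellipse, the imaginary part of $t/h$ is at most $(2M+1)\sqrt\ell$ in absolute value, so $A\le e^{C\ell}$. Hence some polynomial $\tilde\Phi$ of degree at most $\ell^2$ satisfies
$$
\sup_{|t|\le2M+1}|\tilde\Phi(t)-\Phi(t/h)|\le\exp(C\ell-\ell^{3/2}/2)\le1/n .
$$
Define
$$
\tilde m_i(w):=\chi_i\Big[\tau-\int_0^1\tilde\Phi\big(w'\{\hat\alpha_i(\tau)-\alpha_i(u)\}\big)\,du\Big].
$$
This is a polynomial in $w$ of degree at most $\ell^2$, whatever the regularity of $\alpha_i(\cdot)$. Thus $\tilde m_i=\theta_i'b$ for some vector $\theta_i$, and $\sup_{\mathcal W}|\tilde m_i-\chi_im_i|\le1/n$.

By orthonormality, $\|\theta_i\|\le2$ and $\|\theta_i-\theta_{i-1}\|\le\sup_{\mathcal W}|\tilde m_i-\tilde m_{i-1}|$. If $i-1$ and $i$ are accurate and $i$ is not a switch, the latter is at most $v_i/h+2/n$. Lemmas A.1(iii) and A.2 therefore give
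$$
\sum_i\|\sigma_i\theta_i-\sigma_{i-1}\theta_{i-1}\|\le C\ell^{11}(1+\mathcal V).
$$
Since $\pi_ib(w_i)=\sigma_i(S_i-S_{i-1})$, summation by parts yields
$$
\sum_{i\le j}\pi_i\tilde m_i(w_i)=\sigma_j\theta_j'S_j-\sum_{i<j}(\sigma_{i+1}\theta_{i+1}-\sigma_i\theta_i)'S_i .
$$
By Lemma A.1(i), $|\mathrm{III}|\le C\ell^{6k-4}\ell^{11}(1+\mathcal V)=C\Lambda_n(1+\mathcal V)$. ∎

**Lemma A.5.** *Let $\tau\in\mathcal T_n$, $s=\pm1$, $r\ge0$ and $d_i:=\pi_i\{\psi_i(\tau)-\psi_i^\circ(\tau)\}$. On the event that $i$ is accurate and $s\gamma_i\ge r$ on $[\tau-\eta,\tau+\eta]$,*
$$
sd_i\ge-|\pi_i|/n,\qquad s\,\mathsf E_id_i\ge ca_i^2(r\wedge\eta)-|\pi_i|/n .
$$

**Proof.** Assume $\pi_i\ne0$ and $sz_i>0$; the case $sz_i<0$ is its mirror image. Put $H(y):=\Phi(\{y-w_i'\hat\alpha_i(\tau)\}/h)$. Since $\pi_i$ has the sign of $z_i$, we have $sd_i=|\pi_i|\{H(y_i)-H(y_i^\circ)\}$. There are three cases.

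- If $U_i<\tau-\eta$, then $H(y_i^\circ)\le1/n$ by (A.3).
- If $U_i>\tau+\eta$, then $y_i\ge x_i'\beta_i(\tau+\eta)\ge w_i'\alpha_i(\tau+\eta)$, and so $H(y_i)\ge1-1/n$.
- Otherwise, $y_i\ge y_i^\circ+|z_i|r$.

This proves the first inequality. On $[\tau-\eta,\tau+\eta]$, the map $u\mapsto w_i'\{\alpha_i(u)-\hat\alpha_i(\tau)\}$ is increasing and $M$-Lipschitz, and its range contains $[-\zeta,\zeta]$. The third case thus contributes to $\mathsf E_i[H(y_i)-H(y_i^\circ)]$ at least
$$
\frac1M\int_{-\zeta}^{\zeta}\Big\{\Phi\Big(\frac{t+|z_i|r}h\Big)-\Phi\Big(\frac th\Big)\Big\}dt=\frac1M\int_0^{|z_i|r}\Big\{\Phi\Big(\frac{t+\zeta}h\Big)-\Phi\Big(\frac{t-\zeta}h\Big)\Big\}dt .
$$
This is at least $\min(|z_i|r,\zeta/2)/(2M)$. The second inequality follows from $|\pi_iz_i|\ge a_i^2$. ∎

In all lower-bound constructions below, the $w_i$ are independent draws from $\nu$, independent of everything else, and their non-constant coordinates have zero coefficients. We write $\Psi$ for the logistic distribution function.

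**Proof of Proposition 1.** *Upper bound in (i).* Suppress $\tau_0$ and let $J:=1+\lfloor(nV^2/\ell)^{1/3}\rfloor$. Let $\Theta$ be the set of paths $t=(t_1,\dots,t_n)$ with at most $J$ constant pieces and values in a $1/n$-net of $\{|\cdot|\le M\}$. Then $\log|\Theta|\le CJ\ell$. Let $\hat t$ minimize $\sum_i\rho_{\tau_0}(y_i-x_i't_i)$ over $\Theta$.

For $t\in\Theta$, put $\delta_i:=x_i'(t_i-\beta_i)$ and $X_i:=\rho_{\tau_0}(y_i-x_i't_i)-\rho_{\tau_0}(y_i-x_i'\beta_i)$. Then $|X_i|\le|\delta_i|\le2M$. Since $\tau_0$ is interior, (A.1) gives $c\delta_i^2\le\mathsf E_iX_i\le C\delta_i^2$. For a small constant $\vartheta>0$, both processes
$$
\exp\Big\{\pm\vartheta\sum_{i\le j}(X_i-\mathsf E_iX_i)-\frac\vartheta2\sum_{i\le j}\mathsf E_iX_i\Big\}
$$
are therefore supermartingales. Hence, with high probability, for all $t\in\Theta$,
$$
\Big|\sum_i(X_i-\mathsf E_iX_i)\Big|\le\tfrac12\sum_i\mathsf E_iX_i+CJ\ell .
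$$

The event $\{\mathcal V\le10V\}$ has probability at least $0.9$. On it, some $t^*\in\Theta$ satisfies $\max_i|t_i^*-\beta_i|\le10V/J+1/n$: start a new piece whenever the accumulated variation exceeds $10V/J$. Comparing the losses of $\hat t$ and $t^*$ gives
$$
\sum_i\{x_i'(\hat t_i-t_i^*)\}^2\le C(nV^2/J^2+J\ell).
$$
The path $\hat t-t^*$ has at most $2J$ pieces. Those shorter than $C\ell$ contain at most $CJ\ell$ dates, and Lemma A.1(ii) applies to the others. Consequently,
$$
\Big(\frac1n\sum_i|\hat t_i-\beta_i|^2\Big)^{1/2}\le\bar r:=C\{(\ell/n)^{1/2}+(\ell V/n)^{1/3}\}.
$$
Reject if the root mean square of the first coordinate of $\hat t$ exceeds $\bar r$. For $r>2\bar r/\sqrt\varepsilon$, each error probability is at most $0.1+o(1)$.

*Lower bound in (i).* The Kullback–Leibler divergence between $\mathsf P_r$ and $\mathsf P_0$ is at most $Cnr^2$, which gives the term $cn^{-1/2}$. For the other term let $V>0$ and put
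$$
r:=c\{V/(n\ell^2)\}^{1/3},\qquad J:=2\ell,\qquad N:=\lfloor1/(\pi^2r^2J)\rfloor,\qquad g(t):=\tfrac r2\{1-\cos(t/r)\}.
$$
Then $rJ\to0$, $N\ge1$ and $|g'|\le1/2$. Divide the dates into blocks of length $N$, the last possibly shorter. Let the $z_i$ be independent and uniform on $\{-1,1\}$. In a block with parameter $\theta\in\{0,\pi r,\dots,J\pi r\}$, let
$$
y_i=\theta+\epsilon_i+z_ig(\theta+\epsilon_i),
$$
where the $\epsilon_i$ are independent $\mathcal N(-\Phi^{-1}(\tau_0),1)$ variables.

With $t_u:=\theta+\Phi^{-1}(u)-\Phi^{-1}(\tau_0)$, the conditional $u$-quantile is $t_u+z_ig(t_u)$. Assumptions A–C hold, and
$$
\mathcal V\le5rJn/N\le Cnr^3\ell^2\le V
$$
for small $c$. Moreover, $\gamma_i(\tau_0)=g(\theta)$ equals $0$ if $\theta/(\pi r)$ is even and $r$ if it is odd.

Draw $\theta/(\pi r)$ independently across blocks from the binomial law with parameters $(J,1/2)$. Condition it to be even under the null and odd under the alternative. Since $t\mapsto t+z_ig(t)$ is a known bijection, the block mean of $\theta+\epsilon_i$ is sufficient. Let $\varphi_N$ be the $\mathcal N(0,1/N)$ density. The total variation distance between the two mixtures in one block is at most
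$$
2^{-J}\Big\|\sum_{j=0}^J(-1)^j\binom Jj\varphi_N(\cdot-j\pi r)\Big\|_{L^1}\le2^{-J}(\pi r)^J\|\varphi_N^{(J)}\|_{L^1}\le2^{-J}(\pi r\sqrt{NJ})^J\le2^{-J}.
$$
Here $\|\varphi_N^{(J)}\|_{L^1}\le N^{J/2}\sqrt{J!}$, by the Cauchy–Schwarz inequality for the Hermite polynomial of degree $J$. Over all blocks the distance is at most $n4^{-\ell}\to0$. Hence $r_n(\{\tau_0\},V)\ge r$.

*Part (ii).* Let $y_0:=\Psi^{-1}(\tau_0)$. For $z=\pm1$, choose a function $g_z$ that is constant on each of the three intervals determined by the points $y_0\pm4r$. Its three values are fixed by requiring that $\Gamma_z(y):=\int_{-\infty}^yg_z(t)\Psi'(t-rz)\,dt$ satisfies $\Gamma_z(\infty)=0$ and
$$
\Gamma_z(y_0+4r\omega)=\omega\{\tau_0-\Psi(y_0+4r\omega-rz)\},\qquad\omega=\pm1.\tag{A.4}
$$
The right side equals $-r(4-z\omega)\Psi'(y_0)+O(r^2)$. Thus $g_z=z/4+O(r)$ on the middle interval and $g_z=O(r)$ elsewhere. In particular, $|g_z|\le1/2$ and $\sup|\Gamma_z|\le Cr$.

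Let the $z_i$ be independent uniform signs, and introduce a latent $\mathcal F_{i-1}$-measurable sign $\omega_i$, with $\omega_1$ uniform. Given $\mathcal F_{i-1}$, let $y_i$ have density
$$
\Psi'(y-rz_i)\{1+\omega_ig_{z_i}(y)\}.
$$
Write $g:=g_{z_i}(y_i)$. If $\omega_ig>0$, set $\omega_{i+1}:=-\omega_i$ with probability $|g|/(1+|g|)$. In all other cases set $\omega_{i+1}:=\omega_i$.

Since $z_i$ takes two values, the conditional quantiles are linear in $z_i$, with coefficients that depend only on $\omega_i$. Assumptions A–C hold. By (A.4), the $\tau_0$-quantile is $y_0+4r\omega_i$ for both values of $z_i$, so $\gamma_i(\tau_0)=0$.

Suppose that $\omega_i$ is uniform given $x_i$ and the earlier observations. Then $y_i$ has density $\Psi'(y-rz_i)$ given those observations. If $g\neq0$, then after $y_i$ is seen, $\omega_i$ equals the sign of $g$ with probability $(1+|g|)/2$, and the flip reduces this probability to $1/2$. By induction, the observations have law $\mathsf P_r$.

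Finally, a flip has probability $\mathsf E|g|/2\le Cr$ and changes the coefficients by at most $Cr$, uniformly on $\mathcal T$. Hence $\mathsf E\mathcal V\le Cnr^2\le V$. ∎

**Proof of Proposition 2.** Markov's inequality gives $\Lambda_n(1+\mathcal V)/\sqrt n\to_p0$. Every $\tau\in\mathcal T$ is within $\eta+1/\ell$ of $\mathcal T_n$. Lemmas A.3 and A.4 therefore give
$$
G_n^\circ\Rightarrow\mathcal K\quad\text{on }[0,1]\times\mathcal T,\tag{A.5}
$$
whether or not the null holds.

Under $H_0(\mathcal T)$, apply Lemma A.5 with $r=0$ and both signs. Together with Lemma A.2, this shows that with high probability
$$
\sup|G_n-G_n^\circ|\le C\ell^{11}(1+\mathcal V)/\sqrt n.\tag{A.6}
$$
Part (i) follows.

Under $H_1(\mathcal T,r)$, let $\tau$ lie in the middle third of $\mathcal J'$. The $\eta$-neighbourhood of its nearest grid point lies in $\mathcal J'$. Write $\pi_i\psi_i=\pi_i\psi_i^\circ+(d_i-\mathsf E_id_i)+\mathsf E_id_i$ at that grid point, and sum over $I$. The middle sum has variance at most $Cn$. Lemmas A.1–A.5 give, with high probability,
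$$
2\sup_\lambda|G_n(\lambda,\tau)|\ge c\sqrt n\,(r\wedge\eta)-C\Lambda_n(1+\mathcal V)/\sqrt n-Y_n(\tau).\tag{A.7}
$$
Here the variables $Y_n(\tau)$ are asymptotically tight, uniformly over $\tau$ and over the processes.

Since $\mathsf{LM}(\tau)\ge\sup_\lambda|G_n(\lambda,\tau)|$, we obtain $\mathsf P(\mathsf{LM}(\tau)>t)\to1$ for every $t$, uniformly over these $\tau$. This settles $sup\mathsf{LM}$. By Fubini's theorem, the set $\{\tau:\mathsf{LM}(\tau)>t\}$ has measure at least $\varepsilon/4$ with probability tending to one. This settles $exp\mathsf{LM}$. ∎

**Proof of Corollary 1.** The law of a continuous convex functional of a Gaussian process can have an atom only at the lower end of its support (Davydov, Lifshits and Smorodina, 1998, Theorem 11.1). Both functionals attain that value only at the zero path, so their limit laws are continuous. Proposition 2(i) and the continuous mapping theorem give convergence of the rejection probability along every sequence of null processes. The convergence is therefore uniform. ∎

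**Proof of Proposition 3.** *Upper bound.* Lemmas A.3 and A.4 and the bounds (A.6) and (A.7) do not restrict $V$. Reject if
$$
\sup|G_n|>C_1(1+\Lambda_nV/\sqrt n).
$$
Since $\mathsf P(\mathcal V>10V)\le0.1$, the type I error is at most $1/4$ for large $C_1$. Let $r:=C_2(n^{-1/2}+\Lambda_nV/n)$, which is at most $\eta$ for large $n$. By (A.7), the type II error is at most $1/4$ for large $C_2$.

*Lower bound.* The term $cn^{-1/2}$ follows as in Proposition 1. For a non-random $\omega\in\{-1,1\}^n$, let the observations be independent with $z_i\in\{-1,1\}$ and $\mathsf P(z_i=\omega_i)=3/4$. Let $y_i$ be independent of $x_i$, with density
$$
\tfrac32\Psi'(y-r\omega_i)-\tfrac12\Psi'(y+r\omega_i).
$$
Since $\log\Psi'$ is 1-Lipschitz, this density lies between $\Psi'/2$ and $2\Psi'$ for $r\le0.1$. The two possible quantile functions differ by at most $Cr$ on $\mathcal T$. For $r\le cV/n$, the process thus belongs to $\mathcal P_n(V)$ and satisfies $H_0(\mathcal T)$.

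Now draw $\omega$ uniformly. The observations remain independent, $z_i$ is uniform, and $\mathsf P(\omega_i=z_i\mid z_i)=3/4$. The density of $y_i$ given $z_i$ becomes
$$
\big(\tfrac98-\tfrac18\big)\Psi'(y-rz_i)+\big(\tfrac38-\tfrac38\big)\Psi'(y+rz_i)=\Psi'(y-rz_i).
$$
The mixture equals $\mathsf P_r$, so the two maximal error probabilities of any test sum to at least one. ∎

**Proof of Proposition 4.** Constants may now also depend on the bounds in the proposition. By (A.5), it suffices to expand $n^{-1/2}\sum_{i\le\lambda n}d_i$. Inaccurate dates are negligible by Lemma A.2.

Let $i$ be accurate. If $|U_i-\tau|>\eta$, then $|d_i|\le C/n$, by (A.3) and $\sup|\gamma_i|\le\zeta/2$. Otherwise $y_i-y_i^\circ=z_i\gamma_i(U_i)$ and $|d_i|\le C\ell/\sqrt n$. By Doob's inequality, the martingale part is $o_p(1)$ uniformly in $\lambda$ and $\tau\in\mathcal T_n$. Taylor's theorem gives
$$
\mathsf E_id_i=\pi_iz_i\int_{\tau-\eta}^{\tau+\eta}\frac{\gamma_i(u)}h\,\Phi'\Big(\frac{w_i'\{\alpha_i(u)-\hat\alpha_i(\tau)\}}h\Big)du+O(\ell^2/n).
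$$
Substitute $t=w_i'\alpha_i(u)$, and use (A.3) and equicontinuity. The right side becomes $\pi_iz_if_i(\tau)\gamma_i(\tau)+o(n^{-1/2})$, uniformly. Equicontinuity also extends the expansion from $\mathcal T_n$ to $\mathcal T$. This proves the first claim.

Under the additional conditions, $\mathsf E\xi_i=0$, so $\mathsf E[\xi_i1\{\xi_i\le R\}]\le-R\,\mathsf P(\xi_i>R)$. Summing the first inequality in (A.2) gives
$$
\sum_i\mathsf P(a_i\ne z_i)\le nB/(2R)=n/(2\ell^2).
$$
Next, $u_i:=\sigma_i^2-\varsigma^{-2}$ satisfies
$$
u_{i+1}=\Big(1-\frac{\ell\varsigma^2}n\Big)u_i+\frac\ell n\sigma_i^2(\varsigma^2-z_i^2)+\frac\ell n\sigma_i^2(z_i^2-a_i^2).
$$
For $i\ge2$ the second term is a martingale difference, because $\sigma_i$ is $\mathcal F_{i-2}$-measurable. Solving the recursion and using $\sigma_i^2\le1+\ell$ gives
$$
n^{-1}\sum_i\mathsf E|u_i|\le C(\ell^{-1}+\ell^{3/2}n^{-1/2}).
$$
Hence $n^{-1}\sum_i\mathsf E|\pi_iz_i-z_i^2/\varsigma|\to0$, which proves the second claim. ∎

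**Proof of Corollary 2.** Suppose that $s\gamma_i(u)\le0$ for all $i\in(\lambda_1n,\lambda_2n]$ and all $|u-\tau|\le\eta$. Apply Lemma A.5 with sign $-s$ and $r=0$, together with Lemma A.2. With high probability, simultaneously for all such $(\lambda_1,\lambda_2,\tau,s)$,
$$
s\{G_n(\lambda_2,\tau)-G_n(\lambda_1,\tau)\}\le|G_n^\circ(\lambda_2,\tau)-G_n^\circ(\lambda_1,\tau)|+C\ell^{11}(1+\mathcal V)/\sqrt n .
$$
By (A.5), the supremum of the right side converges in distribution to the variable that defines $\mathsf c_p$. Its law is continuous, as in the proof of Corollary 1. The probability of any false statement is therefore at most $p+o(1)$. ∎
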